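\documentclass{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fp}{\mathfrak{p}}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{Nondegenerate logistic mixtures with unknown margins are identifiable in dimension three and above,\\ but not in dimension two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite mixtures of multivariate logistic distributions are known to be identifiable. We ask whether this remains true when each component keeps the logistic dependence structure but has its own unknown, continuous and strictly increasing marginal distribution functions. In dimension $p\ge3$ it does, provided that the mixture satisfies a local nondegeneracy condition, or that all margins are required to be real analytic. In dimension two we construct two nondegenerate mixtures that have the same distribution and no common component. Each has eight components, whose margins are smooth and arbitrarily close to logistic. More generally, for the Clayton copula with parameter $1/\alpha>0$, nondegenerate bivariate mixtures are identifiable if and only if $\alpha$ is not an integer. The logistic case is $\alpha=1$.
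\end{abstract}

\section{Introduction}
\label{intro}

A finite mixture describes a population made of several unobserved classes. The classes can be recovered from data only if the mixture is identifiable, that is, if its distribution determines the components and their proportions. The classical theory is due to Teicher~\cite{teicher} and to Yakowitz and Spragins~\cite{ys}.

The multivariate logistic distribution was introduced by Gumbel~\cite{gumbel} in dimension two and by Malik and Abraham~\cite{ma} in dimension $p$. Shi, Zheng and Han~\cite{szh} studied the identifiability of its finite mixtures for $p=1$, and for $p>1$ when the components share one scale vector. They conjectured that the common scale is not needed. Shi~\cite{shi} recently proved this, allowed a free shape parameter, and treated compactly supported mixing over finitely many scale vectors. In all these results the margins of a component have a known parametric form.

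Without parametric margins, the best understood case is that of independent coordinates within each class. Hall and Zhou~\cite{hz} showed that two such classes are identifiable for $p\ge3$ under an irreducibility condition, and in general not for $p=2$. Allman, Matias and Rhodes~\cite{amr} covered any number of classes with linearly independent margins, for $p\ge3$. These arguments use the product form of the components, which the logistic distribution lacks. Dependence within a class is often modeled by a copula, with parametric margins by Kosmidis and Karlis~\cite{kk} and with nonparametric margins by Levine and Mazo~\cite{lm}. Levine~\cite{levine} lists the identifiability of the latter models as a question for future research, and suggests starting with Archimedean copulas. Liu~\cite{liu} proves that the Clayton copulas and several other families are linearly independent, which settles the case where all components have the same margins.

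In this paper we study how far the results of~\cite{szh,shi} extend when the logistic margins are replaced by arbitrary continuous, strictly increasing ones that vary from component to component. For $p\ge3$ all margins can be freed, and for $p=2$ one of the two can. Identifiability then holds for real analytic margins, and also without any smoothness under a nondegeneracy condition on one arbitrarily small box. Our main example shows that for $p=2$ nondegeneracy no longer suffices once both margins are free, even if they are smooth and nearly logistic. We also find all values of the shape parameter for which this failure occurs.

\section{Main results}
\label{main_results}

\subsection{Multivariate logistic mixture models with unknown margins}

Let $\mathbf T=(T^1,\dots,T^p)$ be increasing homeomorphisms of $\R$ and let $\alpha>0$. We consider the cumulative distribution function (cdf)
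\begin{equation}
\label{eq:L}
L(x;\mathbf T,\alpha)=\Big[1+\sum\nolimits_{k=1}^p\exp(-T^k(x_k))\Big]^{-\alpha},
\end{equation}
and call $\alpha$ its \emph{shape}. It is the cdf of the vector with coordinates $(T^k)^{-1}(\log(W/E_k))$, where $W$ is gamma with shape $\alpha$ and scale one, the $E_k$ are standard exponential, and all are independent. The model of~\cite{szh} has $\alpha=1$ and affine maps $T^k(x)=(x-\mu^k)/\sigma^k$. That of~\cite{shi} has affine maps and any $\alpha$.

The $k$th margin of~\eqref{eq:L} is $(1+e^{-T^k})^{-\alpha}$, which can be any continuous, strictly increasing cdf on $\R$. The copula is the Clayton copula with parameter $1/\alpha$~\cite{clayton,cj}. For $p=1$ every mixture is itself of the form~\eqref{eq:L}, so we assume $p\ge2$ throughout.

A \emph{mixing distribution} $G$ consists of finitely many distinct atoms $(\mathbf T_i,\alpha_i)$, $i=1,\dots,s$, with weights $\pi_i>0$ of sum one. The number $s$ is not assumed known. We write
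\begin{equation}
\label{eq:notation}
f_i^k=\exp(-T_i^k),\qquad z_i(x)=1+\sum\nolimits_{k=1}^pf_i^k(x_k),\qquad L_i=z_i^{-\alpha_i},
\end{equation}
so that the mixture has cdf $H(x,G)=\sum_{i=1}^s\pi_iL_i(x)$. Intervals are open and nonempty unless written otherwise, and a \emph{box} is a product of $p$ intervals.

\subsection{Identifiability}

One ambiguity is present in every dimension. Let $\psi_1,\psi_2$ be smooth bump functions with disjoint supports and $|\psi_1'|,|\psi_2'|<1$. For $a,b\in\{0,1\}$ let $L_{ab}$ have $T^1(x)=x+a\psi_1(x)+b\psi_2(x)$, with the other maps and the shape fixed. Then
\begin{equation}
\label{eq:swap}
L_{00}+L_{11}=L_{01}+L_{10}.
\end{equation}
At every point the two sides have the same summands, and only the labels change from one region to another. The next condition excludes such relabeling.

\begin{defn}
\label{def:nondeg}
$G$ is \emph{nondegenerate} if there is a box $I_1\times\dots\times I_p$ with the following property. If $i\ne j$, $\alpha_i=\alpha_j$ and $m\in\{1,\dots,p\}$, then there are no real number $\lambda$ and intervals $J_k\subset I_k$ such that
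\[
f_i^k-\lambda f_j^k\ \text{ is constant on $J_k$ for every }k\ne m .
\]
\end{defn}

The condition is empty when the shapes are distinct. Suppose that $p\ge3$ and that the maps are $C^1$ with positive derivatives. By continuity, the condition then holds as soon as there is one point $x$ at which, for each pair $i\neq j$, no $p-1$ of the $p$ ratios $(f_i^k)'(x_k)/(f_j^k)'(x_k)$ are equal. For $p=2$ it says that, for components of equal shape, $f_i^k$ is not an affine function of $f_j^k$ on any subinterval of $I_k$, $k=1,2$.

\begin{thm}
\label{thm:positive}
Consider one of the following three classes of distributions~\eqref{eq:L}:
\begin{itemize}
\item[\rm(A)] $p\ge3$, with no restriction on $\mathbf T$ or $\alpha$;
\item[\rm(B)] $p=2$, with $T^2$ affine;
\item[\rm(C)] $p=2$, with $\alpha$ not an integer.
\end{itemize}
Let $G$ and $\widetilde G$ be mixing distributions on this class with $H(\cdot,G)=H(\cdot,\widetilde G)$.
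\begin{itemize}
\item[\rm(i)] Every box contains a box on which each component of either mixture is a constant multiple of a component of the other mixture having the same shape.
\item[\rm(ii)] If all the maps $T^k$ occurring in $G$ and $\widetilde G$ are real analytic, then $G=\widetilde G$.
\item[\rm(iii)] If $G$ is nondegenerate, then $G=\widetilde G$.
\end{itemize}
\end{thm}

Part (ii) for the classes (A) and (B) contains the identifiability of finite mixtures proved in~\cite{szh,shi} for all $p\ge2$. Part (iii) needs no smoothness, and $\widetilde G$ need not be nondegenerate. By~\eqref{eq:swap}, ``real analytic'' cannot be replaced by ``$C^\infty$'' in (ii), and the hypothesis of (iii) cannot be dropped.

The three classes leave out the bivariate logistic distribution with both margins free. There both (i) and (iii) are false.

\begin{thm}
\label{thm:example}
Let $p=2$, let $n,m\ge1$ be integers and let $0<\eta<1$. There are nondegenerate mixing distributions $G$ and $\widetilde G$, each with $4n+4$ atoms of shape $n$, such that $H(\cdot,G)=H(\cdot,\widetilde G)$ and the following hold.
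\begin{itemize}
\item[\rm(a)] No component of $G$ is a constant multiple of a component of $\widetilde G$ on any box in $(\log2,\infty)^2$.
\item[\rm(b)] The largest weight of $G$ differs from the largest weight of $\widetilde G$.
\item[\rm(c)] Every map $T$ occurring in $G$ or $\widetilde G$ is $C^\infty$, and $T(x)-x$ and its first $m$ derivatives are bounded in absolute value by $\eta$ on $\R$.
\end{itemize}
\end{thm}

Together the two theorems give an exact criterion.

\begin{cor}
Fix $p\ge2$ and a common shape $\alpha>0$. The map $G\mapsto H(\cdot,G)$ is one to one on nondegenerate mixing distributions if and only if $p\ge3$ or $\alpha$ is not an integer.
\end{cor}

The proof for finite mixtures in~\cite{shi} continues a linear relation to a complex zero of one denominator and looks at the largest shape there. We borrow this idea, but unknown margins need not have any continuation. Lemma~\ref{lem:analytic} therefore replaces the complex zero by a prime ideal. Its first two steps use standard devices of differential algebra, for which see~\cite{kaplansky,kolchin}, and we prove what we need. Lemma~\ref{lem:continuous} then passes from analytic to continuous functions.

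In both lemmas the $f_i^k$ are positive functions on intervals $I_k$, the $\alpha_i$ are positive, and $z_i,L_i$ are given by~\eqref{eq:notation} on $I=I_1\times\dots\times I_p$. Case (A) means that $p\ge3$. Case (B) means that $p=2$ and $f_i^2(x)=\exp(-(x-\mu_i)/\sigma_i)$ for all $i$. Case (C) means that $p=2$ and no $\alpha_i$ is an integer.

\begin{lem}
\label{lem:analytic}
Let all $f_i^k$ be real analytic and nonconstant. Assume that $z_i/z_j$ is nonconstant whenever $i\ne j$ and $\alpha_i=\alpha_j$. In each of the cases {\rm(A)}, {\rm(B)} and {\rm(C)}, if
\begin{equation}
\label{eq:relation}
\sum\nolimits_{i=1}^sd_iL_i\equiv0\quad\text{on }I
\end{equation}
with real $d_i$, then $d_1=\dots=d_s=0$.
\end{lem}

\begin{proof}
We work in the fraction field of the ring of real analytic functions on $I$. An element of this field killed by every $\partial_k=\partial/\partial x_k$ is a real constant. Let $M_k$ be the subfield of quotients of real analytic functions of $x_k\in I_k$. Let $R$ be the ring generated by $M_1,\dots,M_p$, which consists of the finite sums of products $g_1(x_1)\cdots g_p(x_p)$ with $g_k\in M_k$. Let $K$ be the fraction field of $R$. Suppose that~\eqref{eq:relation} holds and that some $d_i$ is nonzero.

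\medskip
\noindent\emph{Step 1: reduction to ratios in $K$.}
Call $i$ and $j$ equivalent if $L_i/L_j\in K$. We claim that pairwise inequivalent $L_i$ are linearly independent over $K$. If not, take a shortest relation $\sum_ly_l=0$, where the $y_l$ are nonzero $K$-multiples of pairwise inequivalent $L_i$. Since $\partial_kL_i/L_i=-\alpha_i\partial_kz_i/z_i\in K$, we have $\partial_ky_l=\beta_{lk}y_l$ with $\beta_{lk}\in K$. The relation $\sum_l(\beta_{lk}-\beta_{1k})y_l=0$ is shorter, so $\beta_{lk}=\beta_{1k}$ for all $l,k$. Then $y_2/y_1$ is constant, which contradicts inequivalence.

Hence~\eqref{eq:relation} holds separately on each equivalence class. After discarding terms and renumbering, we may assume that
\begin{equation}
\label{eq:reduced}
\sum\nolimits_{i=1}^sd_ir_i=0,\qquad r_i=L_i/L_1\in K,\qquad d_i\ne0\ \text{ for all }i,\qquad \alpha_1=\max_i\alpha_i .
\end{equation}

\noindent\emph{Step 2: the order of vanishing along $z_1=0$.}
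This step does not use the maximality of $\alpha_1$.

The element $z_1$ is not a unit of $R$. Indeed, suppose that $1/z_1$ is a sum of $N$ products. Avoiding the poles of the factors, fix $x_3,\dots,x_p$, and choose $N+1$ values of $x_1$ with distinct $f_1^1(x_1)$ and $N+1$ values of $x_2$ with distinct $f_1^2(x_2)$. The resulting matrix of values of $1/z_1$ has rank at most $N$. But it is a Cauchy matrix, and so it is nonsingular.

Let $\fp$ be any prime ideal of $R$ that is minimal among those containing $z_1$. The nonzero elements of $M_k$ are units of $R$, so
\begin{equation}
\label{eq:meet}
\fp\cap M_k=\{0\},\qquad k=1,\dots,p.
\end{equation}
The derivations $\delta_k=\partial_k/(f_1^k)'$ of $R$ commute, and $\delta_kz_1=1$. We claim that
\begin{equation}
\label{eq:tangent}
(\delta_k-\delta_l)\,\fp\subset\fp\qquad\text{for all }k,l.
\end{equation}
Put $D=\delta_k-\delta_l$ and let $g\in\fp$. By the minimality of $\fp$ there are $h\notin\fp$ and $N\ge1$ with $hg^N\in z_1R$. Since $Dz_1=0$, also $D^N(hg^N)\in z_1R$. By Leibniz's rule this element is $N!\,h\,(Dg)^N$ plus a multiple of $g$. Hence $Dg\in\fp$.

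Let $\Omega\supset\R$ be the fraction field of $R/\fp$, and write $\bar g$ for the class of $g\in R$. The Taylor map
\[
\tau:R\to\Omega[[t]],\qquad \tau(g)=\sum_{N\ge0}\overline{\delta_1^Ng}\ \frac{t^N}{N!},
\]
is a homomorphism of $\R$-algebras that carries $\delta_1$ to $d/dt$. Its kernel $\mathfrak q$ is stable under $\delta_1$, and under $\delta_k-\delta_1$ by~\eqref{eq:tangent}. It is therefore stable under every $\partial_k$.

We show that $\mathfrak q=0$. Let $R_k$ be the ring generated by $M_k,\dots,M_p$, and let $R_{p+1}=\R$. If $\mathfrak q\cap R_k\ne0$, choose a nonzero element $g=\sum_{l=1}^Ng_lh_l$ of it, with $g_l\in M_k$, $h_l\in R_{k+1}$ and $N$ as small as possible. Dividing by $g_1$, we may assume that $g_1=1$. Then $\partial_kg\in\mathfrak q\cap R_k$ has fewer terms, so it is zero. Substituting for $x_k$ a value at which no $g_l$ has a pole shows that $g\in R_{k+1}$. By induction, $\mathfrak q\neq 0$ would give a nonzero constant in $\mathfrak q$, which is impossible.

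Thus $\tau$ extends to an embedding of $K$ in the field $\Omega((t))$ of Laurent series. For nonzero $g\in K$, let $\ord g\in\mathbb Z$ be the order of $\tau(g)$. Put
\[
q_i^k=\delta_kz_i=(f_i^k)'/(f_1^k)'\in M_k\setminus\{0\}.
\]
We have $\tau(z_i)=\bar z_i+\bar q_i^{\,1}t+\cdots$, and $\bar q_i^{\,1}\ne0$ by~\eqref{eq:meet}. So $\ord z_i=1$ if $z_i\in\fp$, and $\ord z_i=0$ otherwise. Apply $\tau$ to the identity
\[
\frac{\delta_1r_i}{r_i}=\alpha_1\frac{\delta_1z_1}{z_1}-\alpha_i\frac{\delta_1z_i}{z_i}
\]
and compare the coefficients of $t^{-1}$. This gives
\begin{equation}
\label{eq:order}
\ord r_i=\begin{cases}\alpha_1-\alpha_i,&z_i\in\fp,\\ \alpha_1,&z_i\notin\fp.\end{cases}
\end{equation}

\noindent\emph{Step 3: case {\rm(A)}, and case {\rm(B)} with $\alpha_1$ an integer.}
Let $S=\{i:z_i\in\fp,\ \alpha_i=\alpha_1\}$, which contains $1$. By~\eqref{eq:order}, $\ord r_i\ge0$ for all $i$, with equality exactly on $S$. For $i\in S$ let $\rho_i\ne0$ be the constant term of $\tau(r_i)$. Then~\eqref{eq:reduced} gives
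\begin{equation}
\label{eq:leading}
\sum\nolimits_{i\in S}d_i\rho_i=0,
\end{equation}
so $S\ne\{1\}$. Moreover, by~\eqref{eq:tangent},
\begin{equation}
\label{eq:slopes}
q_i^k-q_i^l=(\delta_k-\delta_l)z_i\in\fp\qquad\text{for }i\in S\text{ and all }k,l.
\end{equation}

It suffices to find $i\in S\setminus\{1\}$ and $k$ such that $q_i^k$ is a constant $\lambda$. For then $q_i^l=\lambda$ for all $l$, by~\eqref{eq:slopes} and~\eqref{eq:meet}. So $z_i-\lambda z_1$ is a constant that lies in $\fp$, and hence is zero. Since $\alpha_i=\alpha_1$, this contradicts the hypothesis of the lemma.

In case (A), take any $i\in S\setminus\{1\}$ and use the third coordinate:
\[
\delta_1q_i^1=(\delta_1-\delta_3)(q_i^1-q_i^2)\in\fp\cap M_1=\{0\}.
\]
So $q_i^1$ is constant.

In case (B) with $\alpha_1=n$ an integer, $r_i=(z_1/z_i)^n$ for $i\in S$. Hence $\rho_i=(\bar q_i^{\,1})^{-n}=(\bar q_i^{\,2})^{-n}$. By~\eqref{eq:leading} and~\eqref{eq:meet}, $\sum_{i\in S}d_i(q_i^2)^{-n}=0$ on $I_2$. The $i$th term is a nonzero multiple of $\exp(n(1/\sigma_i-1/\sigma_1)x_2)$. Distinct exponentials are linearly independent, so some $i\in S\setminus\{1\}$ has $\sigma_i=\sigma_1$. For this $i$ the function $q_i^2$ is constant.

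\medskip
\noindent\emph{Step 4: $p=2$ and $\alpha_1$ is not an integer.}
This covers case (C) and the rest of case (B). Since $\ord r_i$ is an integer, \eqref{eq:order} shows that $z_i\in\fp$ and $\alpha_1-\alpha_i\in\mathbb Z$ for every $i$. So no $\alpha_i$ is an integer, and the same argument applies with any index in place of $1$. Every prime containing $z_i$ contains a prime that is minimal with this property. Therefore a prime ideal of $R$ that contains one of the $z_i$ contains them all.

Write $z_i=a_i-b_i$ with $a_i=1+f_i^1\in M_1$ and $b_i=-f_i^2\in M_2$. These functions are nonconstant, hence transcendental over $\R$. We have $R\cong M_1\otimes_\R M_2$, because an identity $\sum_lg_l(x_1)h_l(x_2)=0$ with linearly independent $h_l$ forces all $g_l=0$. Let $\Lambda\supset M_2$ be an algebraically closed field of larger cardinality than $M_1$. Every embedding of a subfield of $M_1$ into $\Lambda$ then extends to $M_1$. An $\R$-embedding $\iota:M_1\to\Lambda$, together with the inclusion of $M_2$, defines a homomorphism $R\to\Lambda$, whose kernel is prime. Hence, for every such $\iota$,
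\begin{equation}
\label{eq:embed}
\iota(a_1)=b_1\iff\iota(a_i)=b_i .
\end{equation}

Consider the $\R$-embedding of $\R(a_1)$ that sends $a_1$ to $b_1$. If $a_i\notin\R(a_1)$, it has two extensions to $\R(a_1,a_i)$ that differ at $a_i$. This is clear if $a_i$ is transcendental over $\R(a_1)$, and it follows from separability if $a_i$ is algebraic. Extending both to $M_1$ contradicts~\eqref{eq:embed}. So $a_i=\phi_i(a_1)$ for a real rational function $\phi_i$, and~\eqref{eq:embed} gives $b_i=\phi_i(b_1)$. By symmetry $\R(a_i)=\R(a_1)$, so $\phi_i$ has degree one. Let $c_i\in\R\cup\{\infty\}$ be its pole. For a real constant $\lambda_i\ne0$,
\[
z_i=\lambda_i\,\frac{a_1-b_1}{(a_1-c_i)(b_1-c_i)},
\]
where factors containing $c_i$ are omitted, here and below, if $c_i=\infty$. By the hypothesis of the lemma, the pairs $(c_i,\alpha_i)$ are distinct.

Fix $x_2$ so that $b=b_1(x_2)$ differs from every $c_i$. Let $a=a_1(x_1)$ range over an interval that avoids $b$ and the $c_i$. Then~\eqref{eq:relation} becomes
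\[
\sum\nolimits_{i=1}^se_i\,(a-c_i)^{\alpha_i}(a-b)^{-\alpha_i}=0,
\]
with nonzero complex constants $e_i$ and with arguments taken in $[0,\pi]$. By analytic continuation this holds for all $a$ in the upper half-plane. Suppose that some $c_i$ equals a finite number $c$. The terms with $c_j\ne c$ extend holomorphically to a neighborhood of $c$. The sum of the other terms is asymptotic to $C(a-c)^\beta$ as $a\to c$, where $C\ne0$ and $\beta$ is the least of their shapes. This is impossible, because $\beta$ is not an integer. So all $c_i$ are infinite. We are left with a nontrivial linear relation among distinct powers of $a-b$, which is also impossible.
\end{proof}

\begin{lem}
\label{lem:continuous}
Let all $f_i^k$ be continuous and strictly monotone. Assume that $z_i/z_j$ is nonconstant on every box in $I$ whenever $i\ne j$ and $\alpha_i=\alpha_j$. In each of the cases {\rm(A)}, {\rm(B)} and {\rm(C)}, the relation~\eqref{eq:relation} implies $d_1=\dots=d_s=0$.
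\end{lem}

\begin{proof}
Consider the continuous injective curve $\gamma_k=(f_1^k,\dots,f_s^k)$ in $(0,\infty)^s$. Among all pairs of an interval $J_k\subset I_k$ and an embedded real analytic submanifold $V_k\subset(0,\infty)^s$ containing $\gamma_k(J_k)$, choose one with $\dim V_k$ least. After shrinking both, we may assume that an analytic chart identifies $V_k$ with an open cube.

We claim that a real analytic function $g$ on $V_k$ that vanishes on $\gamma_k(J_k)$ is identically zero. Otherwise $g$ has finite order of vanishing at every point. Let $N\ge1$ be its least order on $\gamma_k(J_k)$, attained at $\gamma_k(t)$. All partial derivatives of $g$ of order $N-1$ vanish on $\gamma_k(J_k)$, and one of them has nonzero gradient at $\gamma_k(t)$. Near this point its zero set is an analytic submanifold of smaller dimension, which contains the image of an interval around $t$. This contradicts the choice of $V_k$.

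In case (B) we take $J_2=I_2$ and $V_2=\gamma_2(I_2)$, with $x_2$ as its chart. The claim is then trivial for $k=2$.

On $V=V_1\times\dots\times V_p$ put $Z_i(w^1,\dots,w^p)=1+\sum_kw_i^k$. The analytic function $\sum_id_iZ_i^{-\alpha_i}$ vanishes on $\prod_k\gamma_k(J_k)$. Applying the claim to one factor at a time shows that it vanishes on $V$. The functions $w_i^k$ are nonconstant on $V$, and so are the ratios $Z_i/Z_j$ with $i\ne j$ and $\alpha_i=\alpha_j$. They are analytic and finite in number, and $V$ is connected. So there is a point of $V$ at which all their differentials are nonzero, and a tangent vector $(e_1,\dots,e_p)$ at that point on which none of the differentials vanishes.

In the chart of each $V_k$, restrict to a short segment through the chosen point in the direction $e_k$. The $w_i^k$ become positive, nonconstant analytic functions of one variable, and the ratios remain nonconstant on the product of the segments. In case (B) the second segment is a subinterval of $I_2$, and we keep its parameter $x_2$. Lemma~\ref{lem:analytic} now gives $d_1=\dots=d_s=0$.
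\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:positive}}:
\begin{proof}
(i) List the components of $G$ and $\widetilde G$ together, with coefficients $d_i$ equal to the weights for $G$ and to minus the weights for $\widetilde G$. Then $\sum_id_iL_i\equiv0$. Go through the pairs $(i,j)$ in turn. Whenever $z_i/z_j$ is constant on a sub-box of the current box, pass to that sub-box. On the final box, each ratio is either constant, or nonconstant on every sub-box.

Put two components in the same group if they have the same shape and a constant ratio on this box. The contribution of a group is a multiple of any one of its members. Lemma~\ref{lem:continuous}, applied to one member of each group, gives
\begin{equation}
\label{eq:group}
\sum\nolimits_{i\in C}d_iL_i=0\quad\text{on the box, for every group }C.
\end{equation}
The weights are positive, so every group has members from both mixtures. This proves (i).

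(ii) By analyticity, a ratio $z_i/z_j$ that is constant on a box is constant on $\R^p$. Letting all coordinates tend to $+\infty$ shows that the constant is one. Letting all but $x_k$ tend to $+\infty$ gives $f_i^k=f_j^k$. So each group consists of one atom of $G$ and the same atom of $\widetilde G$. Their weights agree by~\eqref{eq:group}.

(iii) We now mark the quantities belonging to $\widetilde G$ with a tilde. Apply the proof of (i) inside the box of Definition~\ref{def:nondeg}, and let $J=J_1\times\dots\times J_p$ be the resulting box. Fix a component $j$ of $\widetilde G$. There are a component $i$ of $G$ of the same shape and a number $\lambda>0$ with $\tilde z_j=\lambda z_i$ on $J$. Separating variables, we find constants $c_k$ with
\begin{equation}
\label{eq:affine}
\tilde f_j^k-\lambda f_i^k=c_k\ \text{ on }J_k,\qquad 1-\lambda+\sum\nolimits_kc_k=0.
\end{equation}

Fix a coordinate $m$ and any interval $U\subset\R$. Apply (i) to the box obtained from $J$ by replacing $J_m$ with $U$. On a sub-box $J_1'\times\dots\times J_p'$ we get $\tilde z_j=\lambda'z_{i'}$, where $i'$ is a component of $G$ of the same shape. For $k\ne m$, the function $\lambda f_i^k-\lambda'f_{i'}^k$ is constant on $J_k'\subset J_k$. Nondegeneracy gives $i'=i$, and then $\lambda'=\lambda$ because $f_i^k$ is strictly monotone. By~\eqref{eq:affine} it follows that $\tilde f_j^m-\lambda f_i^m=c_m$ on $J_m'\subset U$.

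Since $U$ was arbitrary, this equality holds on a dense set, and so on all of $\R$ by continuity. Letting $x_m\to+\infty$ gives $c_m=0$. This holds for every $m$, so $\lambda=1$ and $\widetilde{\mathbf T}_j=\mathbf T_i$.

Thus every atom of $\widetilde G$ equals an atom of $G$ in its group on $J$. By nondegeneracy, no group contains two atoms of $G$. So each group consists of one atom of $G$ and the same atom of $\widetilde G$, and their weights agree by~\eqref{eq:group}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:example}}:
\begin{proof}
We start from the elementary identity for M\"obius transformations
\begin{equation}
\label{eq:mobius}
\Big[\frac{\xi}{1-c\xi}+\frac{\zeta}{1+c\zeta}\Big]^{-n}=\frac{(1-c\xi)^n(1+c\zeta)^n}{(\xi+\zeta)^n}.
\end{equation}
The right side is a polynomial of degree at most $2n$ in $c$, so any $2n+2$ of these functions are linearly dependent. This is not yet a relation among cdfs, because the functions $\xi/(1-c\xi)$ become infinite at different points. We therefore cut them off, and cancel the resulting error by a mixed second difference.

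\medskip
\noindent\emph{Construction.}
Fix $C^\infty$ functions $\chi:[0,\infty)\to[0,1]$ and $h:[0,\infty)\to[0,2]$ with
\[
\chi=1\text{ on }[0,2],\quad\chi=0\text{ on }[3,\infty),\qquad h(u)=1+u^2\text{ on }[0,\tfrac12],\quad h=0\text{ on }[1,\infty).
\]
For $|c|<1/3$ define
\[
A_c(t)=\chi(t)\,\frac{t}{1-ct}+(1-\chi(t))\,t\quad(0\le t\le3),\qquad A_c(t)=t\quad(t\ge3).
\]
This function is smooth, and it is positive for $t>0$. Let $0<\varepsilon<1/(6n+3)$, to be taken small, and put
\[
\Phi(\xi,\zeta)=\sum_{j=0}^{2n+1}(-1)^j\binom{2n+1}{j}\big[A_{j\varepsilon}(\xi)+A_{-j\varepsilon}(\zeta)\big]^{-n},\qquad\xi,\zeta>0.
\]
A difference of order $2n+1$ annihilates polynomials of degree at most $2n$. So~\eqref{eq:mobius} gives $\Phi=0$ on $(0,2]^2$.

For $a\in\{0,1\}$ and $u\ge0$ let $\xi_a(u)=\frac12+u+a\varepsilon h(u)$. Both functions map $[0,1]$ into $(0,2]$, and they agree on $[1,\infty)$. Hence
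\begin{equation}
\label{eq:global}
\sum_{a,b\in\{0,1\}}(-1)^{a+b}\,\Phi(\xi_a(u),\xi_b(v))=0\qquad\text{for all }u,v\ge0.
\end{equation}
Indeed, if $u\ge1$ or $v\ge1$ the four terms cancel in pairs, and otherwise each of them is zero.

For $0\le j\le2n+1$ and $a,b\in\{0,1\}$ put $N_{jab}=A_{j\varepsilon}(\xi_a(0))+A_{-j\varepsilon}(\xi_b(0))$ and
\[
f_{jab}^1(x)=\frac{A_{j\varepsilon}(\xi_a(e^{-x}))-A_{j\varepsilon}(\xi_a(0))}{N_{jab}},\qquad
f_{jab}^2(x)=\frac{A_{-j\varepsilon}(\xi_b(e^{-x}))-A_{-j\varepsilon}(\xi_b(0))}{N_{jab}}.
\]

\noindent\emph{The maps, and property {\rm(c)}.}
Let $f$ be one of these functions, and write $f(x)=u\,g(u)$ with $u=e^{-x}$. For $0\le u\le3$ the function $g$ is smooth jointly in $(u,\varepsilon)$, and it is identically one when $\varepsilon=0$. For $u\ge3$ we have $g(u)=(1+\kappa/u)/N_{jab}$ with a constant $\kappa$, where $\kappa\to0$ and $N_{jab}\to1$ as $\varepsilon\to0$. So for every $r\geq0$, $(u\,d/du)^r(g-1)\to0$ uniformly on $(0,\infty)$ as $\varepsilon\to0$.

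Since $d/dx=-u\,d/du$, for small $\varepsilon$ the map
\[
T(x)=-\log f(x)=x-\log g(e^{-x})
\]
is well defined and satisfies (c). In particular $T'\ge1-\eta>0$, so $T$ is an increasing homeomorphism of $\R$. Thus
\[
L_{jab}(x)=\big[1+f_{jab}^1(x_1)+f_{jab}^2(x_2)\big]^{-n}
\]
is a cdf of the form~\eqref{eq:L}.

\medskip
\noindent\emph{The two mixtures.}
With $u=e^{-x_1}$ and $v=e^{-x_2}$, the identity~\eqref{eq:global} reads
\[
\sum_{j,a,b}(-1)^{j+a+b}\,w_{jab}\,L_{jab}\equiv0,\qquad w_{jab}=\binom{2n+1}{j}N_{jab}^{-n}>0.
\]
Letting $x_1,x_2\to+\infty$ shows that the $w_{jab}$ with $j+a+b$ even have the same sum $w$ as those with $j+a+b$ odd. Let $G$ consist of the $4n+4$ even triples and $\widetilde G$ of the $4n+4$ odd triples, with weights $w_{jab}/w$. Then $H(\cdot,G)=H(\cdot,\widetilde G)$.

\medskip
\noindent\emph{Property {\rm(a)} and nondegeneracy.}
For $x>\log2$, $f_{jab}^1$ is a rational function of $u=e^{-x}$ of degree $a+1$. Suppose that $f_{jab}^1$ is an affine function of $f_{j'a'b'}^1$ on a subinterval of $(\log2,\infty)$. Comparing degrees gives $a=a'$. Then $t/(1-j\varepsilon t)$ is an affine function of $t/(1-j'\varepsilon t)$, and comparing poles gives $j=j'$. In the same way, an affine relation between $f_{jab}^2$ and $f_{j'a'b'}^2$ forces $(j,b)=(j',b')$.

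Two components that are proportional on a box in $(\log2,\infty)^2$ are affinely related in both coordinates, so their triples coincide. This proves (a), and shows that all $8n+8$ atoms are distinct. Within either mixture the parity of $j+a+b$ is fixed, so each of the pairs $(j,a)$ and $(j,b)$ determines the triple. Two distinct components of one mixture are therefore affinely related in neither coordinate. Hence $G$ and $\widetilde G$ are nondegenerate, with the box $(\log2,\infty)^2$.

\medskip
\noindent\emph{Property {\rm(b)}.}
Since $\xi_a(0)=\frac12+a\varepsilon$, the identity~\eqref{eq:mobius} gives
\[
w_{jab}=\binom{2n+1}{j}\big(1-n(a+b)\varepsilon+O(\varepsilon^2)\big),\qquad
w_{j00}=\binom{2n+1}{j}\Big(1-\frac{j^2\varepsilon^2}{4}\Big)^n .
\]
For small $\varepsilon$, the first formula shows that a largest $w_{jab}$ has $a=b=0$ and $j\in\{n,n+1\}$. The second shows that $j=n$. So the maximum is attained by exactly one triple, which belongs to only one of the two mixtures.
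\end{proof}

In this example the two mixtures have proportional components on the half-planes $x_1\le0$ and $x_2\le0$, but not on $(\log 2,\infty)^2$. Real analytic margins cannot behave in this way. The following case is therefore not decided by our results.

\medskip
\noindent\textbf{Open Problem}: For $p=2$ and integer shapes, in particular for $\alpha=1$, are finite mixtures identifiable when both margins range over all real analytic, strictly increasing cdfs?

\section{Conclusions}
\label{sec:Conclusions}

In three or more dimensions, the identifiability of finite logistic mixtures does not depend on the margins being logistic. Any continuous, strictly increasing margins can be allowed if the mixture is nondegenerate, and no such condition is needed among real analytic margins. In two dimensions the same holds if one coordinate keeps its logistic form. If neither does, arbitrarily small smooth changes of the margins produce two different nondegenerate mixtures of eight components with the same distribution. Among the Clayton copulas with positive parameter, nondegenerate bivariate mixtures fail to be identifiable exactly at the parameters $1,1/2,1/3,\dots$, the first of which is the logistic one.

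\end{document}
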